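# Score-based Change Point Tests for High-dimensional Linear Models: A Short Proof of Bootstrap Validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Qi, Zhang and Liu test for a change in a high-dimensional linear model with a CUSUM of weighted quantile and least squares scores. Their main theorem states that a multiplier bootstrap approximates the null distribution of this statistic. We give a short proof for every weight and for the whole range of dimensions, sparsities and error distributions that they allow. The penalized fit ignores the order of the observations, so the fitted scores are exchangeable. The effect of estimating the coefficients is therefore controlled by a scalar inequality for sampling without replacement, and no expansion of the score process is needed. As a complement, the same idea gives their localization rate and power guarantee.

## 1 Introduction

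A regression fitted to a long ordered sample is meaningful only if its coefficients are stable along the sample. This is difficult to check when the covariates outnumber the observations and the errors may be heavy-tailed. To be specific, consider independent observations $(X_i,Y_i)\in\mathbb R^p\times\mathbb R$ with

$$Y_i=X_i^\top\beta^{(1)}\mathbf 1\{i\le n_1\}+X_i^\top\beta^{(2)}\mathbf 1\{i>n_1\}+\epsilon_i,\qquad i=1,\dots,n,$$

where $n_1=\lfloor nt_1\rfloor$ and $t_1\in[q_0,1-q_0]$ for a fixed $q_0\in(0,1/2)$. With $\Delta=\beta^{(1)}-\beta^{(2)}$, the problem is to test

$$\mathbf H_0:\Delta=0\qquad\text{against}\qquad \mathbf H_1:\Delta\ne0 .$$

Liu, Qi, Zhang and Liu (2026), henceforth LQZL, construct a statistic $T_\alpha$ for each weight $\alpha\in[0,1]$ between the composite quantile loss and the squared loss. The calibration of their tests rests on one theorem: under $\mathbf H_0$, the law of $T_\alpha$ is uniformly approximated by that of a bootstrap statistic $T_\alpha^b$. This is display (3.2) in their arXiv version, whose numbering we use throughout. Our purpose is to simplify its proof.

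### 1.1 Contribution

The main difficulty is that the score is discontinuous and is evaluated at an estimator computed from the same data. LQZL expand the score process and bound the terms one by one. The hardest term is an empirical process of indicators. For it they use a bound on the support size of the lasso, VC entropy, an entropy integral and Bousquet's inequality.

We bypass this analysis. Under $\mathbf H_0$, the unordered sample determines the estimator, and the order of the sample is uniformly random. The CUSUM of the differences between fitted and true scores is therefore a centered sum drawn without replacement. Bernstein's inequality bounds it through the *sum of squares* of those differences, and the same sum controls the variance estimator. What remains is one lemma on the penalized fit and one Lindeberg replacement. We prove both, treat all weights together, and quote no lasso theorem or high-dimensional central limit theorem.

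The resulting bound is also sharper, and this matters for the theorem. Let $L=\log(pn)$, let $s$ be the sparsity, and let $s_0$ be the number of CUSUM coordinates aggregated. For $\alpha<1$, the remainder bound of LQZL is $s_0^{1/2}(sL)^{3/4}n^{-1/4}$. Their anti-concentration step multiplies this by at least $\sqrt L$, and the product need not vanish under their assumptions: take $s_0=1$, $L\asymp n^{1/8}$ and $s\asymp n^{1/6}$. Our remainder is smaller by a factor $\sqrt s$, which suffices on the entire stated range.

### 1.2 Related literature

The statistic and the bootstrap are due to LQZL, and theirs is the only earlier proof of the theorem that we know. The construction uses the loss of Zou and Yuan (2008) and the norm of Zhou et al. (2018). Subgradient CUSUMs in fixed dimension appear in Qu (2008). Cho and Li (2025, 2026) study different statistics, which scan covariances and avoid the lasso.

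Permutation arguments are well established in change point analysis. Antoch and Hušková (2001) and Cho and Li (2026) use them to obtain critical values, and Hore and Ramdas (2026) use exchangeability for localization. Hoeffding's (1963) comparison between sampling with and without replacement is a standard tool for permutation empirical processes (van der Vaart and Wellner, 1996, Section 3.7). Here permutation is only a device in the proof, used to remove the estimated parameter from an unchanged procedure.

Our supporting lemmas adapt known methods. The analysis of the fit by convexity and contraction follows van de Geer (2008) and Belloni and Chernozhukov (2011), and similar arguments appear in LQZL. Replacement with a smoothed maximum follows Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2013, 2017a).

Section 2 recalls the procedure, Section 3 states the results, and Section 4 concludes. Appendices A–D contain the complete proof of the main theorem. Appendix E proves two complements that this proof does not use.

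**Notations.** We abbreviate the $(s_0,2)$-norm as
$$\|x\|=\max\{v^\top x:\|v\|_2=1,\ \|v\|_0\le s_0\},$$
so that $\|x\|_\infty\le\|x\|\le\sqrt{s_0}\|x\|_\infty$. Let $s\ge1$ bound the support sizes of $\beta^{(1)}$ and $\beta^{(2)}$, and put
$$L=\log(pn),\qquad D=s_0L,\qquad r=\sqrt{sL/n}.$$
Positive constants $c,C$ may change between lines and do not depend on $n,p,s,s_0$. We write $\mathcal X$ for the design, $\mathcal Y$ for the responses, and w.p.a.1 for "with probability approaching one". An *interval* is a set of consecutive indices.

## 2 Methodology

### 2.1 The score CUSUM

Fix $\alpha\in[0,1]$ and $0<\tau_1<\dots<\tau_K<1$. We give the squared loss the index $0$ and define, for $1\le k\le K$,

$$\begin{aligned}
\pi_0&=\alpha,& \ell_0(e)&=e^2/2,& \psi_0(e)&=-e,\\
\pi_k&=(1-\alpha)/K,& \ell_k(e)&=e(\tau_k-\mathbf 1\{e\le0\}),& \psi_k(e)&=\mathbf 1\{e\le0\}-\tau_k .
\end{aligned}$$

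Intercepts with index $0$ are always zero. Terms with $\pi_k=0$ are deleted everywhere, together with their intercepts.

The fit on an interval $I$ is a minimizer $(\hat b^I,\hat\beta^I)$ of

$$\frac1{|I|}\sum_{i\in I}\sum_{k}\pi_k\ell_k(Y_i-b_k-X_i^\top\beta)+\lambda\|\beta\|_1. \tag{2.1}$$

The fitted score of observation $i$ is $\hat w_i^IX_i$, where
$$\hat w_i^I=\sum_k\pi_k\psi_k(Y_i-\hat b_k^I-X_i^\top\hat\beta^I).$$
We drop $I$ for the full sample. The argmin is understood as a function of the criterion, for example the minimizer of least Euclidean norm. Proposition 3.3 shows that the main theorem does not depend on this convention.

For $z\in\mathbb R^n$, let

$$U_m(z)=\sum_{i=1}^n\Big(\mathbf 1\{i\le m\}-\frac mn\Big)z_iX_i,\qquad S(z)=\frac1{\sqrt n}\max_{q_0\le t\le1-q_0}\|U_{\lfloor nt\rfloor}(z)\|.$$

Note that $S$ is a seminorm. The change point estimator $\hat t$ is any $t$ attaining the maximum in $S(\hat w)$.

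### 2.2 Variance estimation

For a fixed $h\in(0,1)$, let $I_-=\{i\le h\hat tn\}$ and $I_+=\{i\ge n-h(1-\hat t)n\}$. The variance estimator and the test statistic are

$$\hat\sigma^2=\frac{\hat t}{|I_-|}\sum_{i\in I_-}(\hat w_i^{I_-})^2+\frac{1-\hat t}{|I_+|}\sum_{i\in I_+}(\hat w_i^{I_+})^2,\qquad T_\alpha=\frac{S(\hat w)}{\hat\sigma}.$$

The target of $\hat\sigma^2$ is $\sigma^2=\operatorname{Var}\sum_k\pi_k\psi_k(\epsilon-b_k^0)$, where $b_k^0$ is the $\tau_k$-quantile of $\epsilon$ for $k\ge1$.

### 2.3 Bootstrap approximation

Form the variable $\sum_k\pi_k\psi_k(\epsilon-b^0_k)$ with a standard normal error and its quantiles, and scale it to unit variance. Let $\xi_1,\dots,\xi_n$ be independent copies, independent of the data. Then $T_\alpha^b=S(\xi)$. With $B$ replications, the level-$\gamma$ test rejects when
$$\hat P_\alpha=\frac1{B+1}\sum_{b=1}^B\mathbf 1\{T^b_\alpha>T_\alpha\}\le\gamma .$$

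## 3 Theoretical results

### 3.1 Basic assumptions

Let $(b^*,\beta^*)$ minimize the expected unpenalized full-sample loss, with the loss at a fixed parameter subtracted if $\epsilon$ has no mean. Under $\mathbf H_0$ it is $(b^0,\beta^{(1)})$. We keep the lettering of LQZL.

**Assumption A (design).** The $X_i$ are i.i.d. and centered, and $|X_{ij}|\le M$ for a constant $M\ge1$. The eigenvalues of $\Sigma=\operatorname{Cov}(X_1)$ lie in a fixed interval $[\kappa_1,\kappa_2]\subset(0,\infty)$.

**Assumptions B and C (errors).** The $\epsilon_i$ are i.i.d. and independent of the design. If $\alpha>0$, then $\mathbb E\epsilon=0$, $\mathbb E\epsilon^2\ge c$ and $\mathbb E\epsilon^4\le C$.

**Assumption D (density).** If $\alpha<1$, then $\epsilon$ has a $C$-Lipschitz density $f\le C$, and $f(b_k^*+X^\top(\beta^*-\beta^{(j)}))\ge c$ almost surely for $k\ge1$ and $j=1,2$. Under $\mathbf H_0$ the last condition reads $f(b_k^0)\ge c$.

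**Assumption E (parameters).**

- (E.1) $s_0^{10}L^7=o(n)$.
- (E.2) $s_0^2s^3L^3=o(n)$.
- (E.λ) Each fit uses a nonrandom penalty with $C_\lambda\sqrt{L/n}\le\lambda\le C\sqrt{L/n}$, where $C_\lambda$ is a sufficiently large constant.

These conditions follow from those of LQZL. In particular, they assume $s_0^3L=O(n^{a})$ for some $a<1/7$, which implies (E.1). The largeness of $C_\lambda$ is specified in their Lemmas C.9–C.11, and the centering of the design in their Lemmas C.7–C.8. Our proof of the main theorem uses neither centering nor $\kappa_2$. For $\alpha=0$, no moment of $\epsilon$ is assumed.

### 3.2 Validity of the bootstrap

**Theorem 3.1 (main theorem).** *Let $\alpha\in[0,1]$ and let Assumptions A–E hold. Under $\mathbf H_0$, we have $\hat\sigma^2-\sigma^2=O_p(r)$ and*
$$\sup_{z}\big|\mathbb P(T_\alpha\le z)-\mathbb P(T_\alpha^b\le z\mid\mathcal X,\mathcal Y)\big|=o_p(1).$$

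The variance rate matches that of LQZL for $\alpha=1$ and improves it for $\alpha<1$. Size control follows.

**Corollary 3.2.** *Under the same conditions, $\mathbb P(\hat P_\alpha\le\gamma)\to\gamma$ as $n,B\to\infty$, for each $\gamma\in(0,1)$.*

A numerical solver might break ties in a way that depends on the order of the data. This does no harm.

**Proposition 3.3.** *Theorem 3.1 and Corollary 3.2 hold for every measurable choice of minimizers of (2.1).*

### 3.3 Change point estimation and power

Under $\mathbf H_1$, define the signal
$$\Lambda=\frac{\omega_0}{\sigma}\|\Sigma\Delta\|,\qquad \omega_0=\alpha+\sum_{k\ge1}\pi_kf(b_k^0).$$
The factor $\omega_0/\sigma$ is the signal-to-noise ratio of LQZL.

**Theorem 3.4.** *Let Assumptions A–D, (E.2) and (E.λ) hold under $\mathbf H_1$. Suppose that $\|\beta^{(j)}\|_\infty\le C$ for $j=1,2$, that $\|\Delta\|_1\le C$, and that $\|\beta^*\|_0\le Cs$. Then there is a constant $C'$ such that, w.p.a.1,*
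$$|\hat t-t_1|\le C'\frac{s_0L}{n\Lambda^2}.$$
*If also $n\Lambda^2\ge C's_0L$, then $\mathbb P(\hat P_\alpha\le\gamma)\to1$.*

The first two extra conditions are Assumption E.3 of LQZL. The third is a standing assumption in their Section C, and is automatic for $\alpha=1$. Their Assumption F and their condition $n^{1/4}=o(s)$ are not needed.

## 4 Summary

Because the fit is symmetric in the observations, its effect on the CUSUM is governed by the mean squared error of the fitted scores. This gives one short proof of bootstrap validity for all weights. Our results concern the individual statistics $T_\alpha$. We do not treat the minimum $p$-value combination over several weights, whose theory LQZL state with the proofs omitted.

## A Some notations

Define the population residuals and score weights by
$$e_{ik}=Y_i-b_k^*-X_i^\top\beta^*,\qquad w_i=\sum_k\pi_k\psi_k(e_{ik}).$$
Under $\mathbf H_0$ the $w_i$ are i.i.d., centered and independent of $\mathcal X$, with variance $\sigma^2$ and bounded fourth moment. Every $\psi_k$ is nonincreasing, so the summands defining $\sigma^2$ are nonnegatively correlated. Hence $\sigma\ge c$.

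We parametrize by $\theta=(\delta,d)=(\beta-\beta^*,b-b^*)$. The residuals at $\theta$ are $e_{ik}-u_{ik}(\theta)$, where $u_{ik}(\theta)=X_i^\top\delta+d_k$. This is a linear form in $\theta$ with coefficients bounded by $M$. Put
$$\|\theta\|_*^2=\sum_k\pi_k\mathbb E\,u_{1k}(\theta)^2.$$
Since $\mathbb Eu_{1k}^2\ge\delta^\top\Sigma\delta$ and $|d_k|\le\mathbb E|u_{1k}|+M\|\delta\|_1$, there is a constant $C_1\ge1$ such that

$$\|\delta\|_2\le C\|\theta\|_*,\qquad \|\theta\|_1\le C_1(\|\delta\|_1+\|\theta\|_*). \tag{A.1}$$

Finally, define the vector $G_I$ by $G_I^\top\theta=\sum_{i\in I}\sum_k\pi_k\psi_k(e_{ik})u_{ik}(\theta)$. Its slope part is $\sum_{i\in I}w_iX_i$.

## B Useful lemmas

Besides the maximal inequalities of Doob and Kolmogorov, we use four standard facts.

**(F1) Bernstein and Hoeffding.** A sum of independent centered variables, each bounded by $a$ and with total variance at most $v$, is at most $\sqrt{2vx}+ax$ in absolute value with probability at least $1-2e^{-x}$. If the individual bounds are $a_i$, the same holds with $(2x\sum a_i^2)^{1/2}$.

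Sampling without replacement does not increase the moment generating function of a sum (Hoeffding, 1963, Theorem 4). So for numbers $y_1,\dots,y_N$ with mean $\bar y$ and a uniform permutation $\Pi$, with probability at least $1-2e^{-x}$,

$$\Big|\sum_{i\le m}(y_{\Pi(i)}-\bar y)\Big|\le\Big(\frac{2xm}N\sum_{i=1}^Ny_i^2\Big)^{1/2}+2x\max_i|y_i|. \tag{B.1}$$

For exchangeable random $y_i$, (B.1) holds without $\Pi$. Indeed, an independent permutation changes neither their law nor the right side.

**(F2) Symmetrization and contraction** (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Let $\zeta_i$ be independent random signs. For independent processes $g_i$, independent of the signs, $\mathbb E\sup|\sum(g_i-\mathbb Eg_i)|\le2\mathbb E\sup|\sum\zeta_ig_i|$. For $1$-Lipschitz functions $\phi_i$ with $\phi_i(0)=0$, and suprema over a bounded set of $x\in\mathbb R^n$, $\mathbb E\sup|\sum\zeta_i\phi_i(x_i)|\le2\mathbb E\sup|\sum\zeta_ix_i|$.

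**(F3) Gaussian interpolation.** Let $N,N'$ be centered Gaussian vectors whose covariances differ entrywise by at most $a$. For smooth $\phi$ with bounded derivatives, $|\mathbb E\phi(N)-\mathbb E\phi(N')|\le\frac a2\sup_x\sum_{j,l}|\partial_{jl}\phi(x)|$. To see this, take them independent, differentiate $\mathbb E\phi(\sqrt tN+\sqrt{1-t}N')$ and integrate by parts.

**(F4) Nazarov's inequality** (Chernozhukov et al., 2017b, Theorem 1). If $N\in\mathbb R^J$ is centered Gaussian with all variances at least $v>0$, then $\mathbb P(z<\max_jN_j\le z+\eta)\le\eta(\sqrt{2\log J}+2)/\sqrt v$ for all $z$ and $\eta>0$.

The following three lemmas are proved in Appendix D.

**Lemma B.1 (Lipschitz sums).** *Let $(Z_i,g_i,H_i)$ be independent, where $Z_i$ has at most $p+K$ coordinates and $\|Z_i\|_\infty\le M$. Suppose that the random function $g_i$ vanishes at $0$ and is $H_i$-Lipschitz on $[-MR,MR]$, with $\mathbb EH_i^2\le H^2$. Then, with the maximum taken over all intervals,*
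$$\mathbb P\Big(\max_I\sup_{\|\theta\|_1\le R}\Big|\sum_{i\in I}\{g_i(Z_i^\top\theta)-\mathbb Eg_i(Z_i^\top\theta)\}\Big|>x\Big)\le\frac{CHR\sqrt{nL}}x .$$

For a fit $\hat\theta_I$, let
$$F_I=\{i\in I:|e_{ik}|\le|u_{ik}(\hat\theta_I)|\text{ for some }k\ge1\}.$$
Outside $F_I$, no quantile residual changes sign or becomes zero. Therefore

$$|\hat w_i^I-w_i-\alpha u_{i0}(\hat\theta_I)|\le\mathbf 1\{i\in F_I\},\qquad i\in I. \tag{B.2}$$

**Lemma B.2 (the fit).** *Let Assumptions A, (E.2) and (E.λ) hold, and put $c_0=hq_0/2$. Let $\mathcal I$ be a family of intervals of length at least $c_0n$. Suppose that:*

1. *$\|\beta^*\|_0\le Cs$, $\mathbb Ew_i^4\le C$, and $\mathbb EG_I=0$ for $I\in\mathcal I$;*
2. *for $k\ge1$, the density of $e_{ik}$ given $X_i$ is bounded by $C$, is $C$-Lipschitz, and is at least $c$ at zero.*

*Then, for a constant $C_0$ not depending on $C_\lambda$, w.p.a.1,*
$$\|G_I-\mathbb EG_I\|_\infty\le C_0\sqrt{nL}\quad\text{for all intervals }I. \tag{B.3}$$
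*Moreover, uniformly over $I\in\mathcal I$ and all minimizers of (2.1),*
$$\|\hat\theta_I\|_*=O_p(r),\qquad \|\hat\theta_I\|_1=O_p(s\sqrt{L/n})=o_p(1),$$
$$\alpha\sum_{i\in I}u_{i0}(\hat\theta_I)^2=O_p(nr^2),\qquad |F_I|=O_p(nr).$$

**Lemma B.3 (invariance).** *Under Assumptions A and (E.1), there are nonrandom continuous distribution functions $\Psi_n$ with the following property. Let $\xi_i$ be any i.i.d. variables independent of $\mathcal X$, with mean zero, variance one and $\mathbb E|\xi_i|^3\le C$. If $W=S(\xi)+o_p(D^{-1/2})$, then*
$$\sup_z|\mathbb P(W\le z\mid\mathcal X)-\Psi_n(z)|=o_p(1).$$

## C Proof of the main results

### C.1 Proof of Theorem 3.1

Under $\mathbf H_0$, Lemma B.2 applies to the family of all intervals of length at least $c_0n$. For large $n$ this family contains the random intervals $I_-$ and $I_+$. By (B.2), uniformly over the family,

$$\sum_{i\in I}(\hat w_i^I-w_i)^2=O_p(nr),\qquad\max_{i\in I}|\hat w_i^I-w_i|=O_p(1). \tag{C.1}$$

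**Step 1: removing the estimator.** The observations are i.i.d., and relabelling them leaves the full-sample fit unchanged. Hence the vectors $(\hat w_i-w_i)X_i$ are exchangeable. Apply (B.1) with $x=2L$ to each coordinate and each $m$. The total failure probability is at most $2/(pn)$. Using (C.1) and $L\le nr$, we get
$$\max_m\|U_m(\hat w-w)\|_\infty=O_p(\sqrt{Lnr}+L)=O_p(\sqrt{Lnr}).$$
Thus

$$S(\hat w-w)=O_p(\sqrt{Dr}). \tag{C.2}$$

**Step 2: the variance.** If $i\in F_I$, then $|\epsilon_i-b_k^0|\le M\|\hat\theta_I\|_1$ for some $k\ge1$. Also $\alpha|b_k^0|\le C$, by Chebyshev's inequality when $\alpha>0$. So w.p.a.1, $|w_i|\le C$ on every $F_I$, and (B.2) gives
$$\sum_{i\in I}|(\hat w_i^I)^2-w_i^2|\le\sum_{i\in I}(\hat w_i^I-w_i)^2+C|F_I|+2\alpha\|w\|_2\Big(\sum_{i\in I}u_{i0}(\hat\theta_I)^2\Big)^{1/2}=O_p(nr).$$
Kolmogorov's inequality gives $\max_I|\sum_{i\in I}(w_i^2-\sigma^2)|=O_p(\sqrt n)$. Taking $I=I_\pm$ yields $\hat\sigma^2-\sigma^2=O_p(r)$.

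**Step 3: conclusion.** By (B.3), $S(w)=O_p(\sqrt D)$. Since $S$ is a seminorm,
$$|T_\alpha-S(w/\sigma)|\le\frac{S(\hat w-w)}{\hat\sigma}+S(w)\Big|\frac1{\hat\sigma}-\frac1\sigma\Big|=O_p(\sqrt{Dr}).$$
This is $o_p(D^{-1/2})$, because (E.1) and (E.2) give
$$(D^2r)^6=\frac{s_0^2s^3L^3}{n}\Big(\frac{s_0^5L^6}{n}\Big)^2\to0 .$$

Apply Lemma B.3 to $W=T_\alpha$ with multipliers $w_i/\sigma$, and average over $\mathcal X$. By bounded convergence,

$$\sup_z|\mathbb P(T_\alpha\le z)-\Psi_n(z)|\to0. \tag{C.3}$$

Apply the lemma again to $W=T_\alpha^b$. Its conditional law given $(\mathcal X,\mathcal Y)$ depends only on $\mathcal X$, so

$$\sup_z|\mathbb P(T^b_\alpha\le z\mid\mathcal X,\mathcal Y)-\Psi_n(z)|=o_p(1). \tag{C.4}$$

Together, (C.3) and (C.4) prove the theorem. ∎

### C.2 Proof of Corollary 3.2

By conditional Chebyshev and (C.4), $\hat P_\alpha=1-\Psi_n(T_\alpha)+o_p(1)$. By (C.3) and the continuity of $\Psi_n$, the variable $\Psi_n(T_\alpha)$ converges in law to the uniform distribution on $[0,1]$. ∎

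## D Proofs of the useful lemmas

### D.1 Proof of Lemma B.1

Let $Q_m$ be the supremum over $\theta$ for $I=\{1,\dots,m\}$. Then $(Q_m)$ is a submartingale, and the maximum over all intervals is at most $2\max_mQ_m$. By Doob's inequality, the probability is at most $2\mathbb EQ_n/x$.

Extend each $g_i$ by constants outside $[-MR,MR]$. Symmetrize, and then apply contraction conditionally with $x_i=H_iZ_i^\top\theta$. This gives
$$\mathbb EQ_n\le4R\,\mathbb E\Big\|\sum_i\zeta_iH_iZ_i\Big\|_\infty\le4RMH\sqrt{2n\log(2p+2K)},$$
where the last step is the usual bound for a maximum of sub-Gaussian variables, followed by Jensen's inequality. ∎

### D.2 Proof of Lemma B.2

**Step 1: the gradient.** In each coordinate of $G_I$, the $i$th summand is bounded by $M(1+|w_i|)$. Replace it by zero when $|w_i|>\sqrt{n/L}$. The probability that any replacement occurs is at most $CL^2/n\to0$, and each mean changes by at most $C\sqrt{L/n}$. Now use Bernstein's inequality with $v=Cn$, $a=C\sqrt{n/L}$ and $x=3L$. A union bound over at most $n^2(p+K)$ sums proves (B.3).

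**Step 2: a basic inequality.** Let
$$g_{ik}(u)=\ell_k(e_{ik}-u)-\ell_k(e_{ik})-u\psi_k(e_{ik}),\qquad \Gamma_I(\theta)=\sum_{i\in I}\sum_k\pi_kg_{ik}(u_{ik}(\theta)).$$
Then $g_{i0}(u)=u^2/2$. For $k\ge1$, Knight's (1998) identity reads
$$g_{ik}(u)=\int_0^u(\mathbf 1\{e_{ik}\le t\}-\mathbf 1\{e_{ik}\le0\})\,dt .$$
So every $g_{ik}$ is nonnegative, vanishes at $0$ and is $1$-Lipschitz on $[-1,1]$. By condition 2, $\mathbb E[g_{ik}(u)\mid X_i]\ge cu^2$ for $|u|\le c$. Hence

$$\mathbb E\Gamma_I(\theta)\ge cn\|\theta\|_*^2\qquad\text{for }I\in\mathcal I,\ \|\theta\|_1\le c. \tag{D.1}$$

Let $\theta$ lie on the segment from $0$ to $\hat\theta_I$. By convexity, the criterion at $\theta$ is at most its value at $0$:
$$\Gamma_I(\theta)+G_I^\top\theta+|I|\lambda(\|\beta^*+\delta\|_1-\|\beta^*\|_1)\le0 .$$
The sparsity of $\beta^*$ and (A.1) give
$$\|\beta^*+\delta\|_1-\|\beta^*\|_1\ge\|\delta\|_1-C\sqrt s\|\delta\|_2\ge C_1^{-1}\|\theta\|_1-C\sqrt s\|\theta\|_* .$$
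Take $C_\lambda\ge C_1(C_0+1)/c_0$. On the event (B.3), we obtain

$$\Gamma_I(\theta)+\sqrt{nL}\,\|\theta\|_1\le Cnr\|\theta\|_* . \tag{D.2}$$

**Step 3: the rates.** Fix a large number $A$. If $\theta$ satisfies (D.2) and $\|\theta\|_*\le Ar$, then
$$\|\theta\|_1\le R:=CAs\sqrt{L/n}\to0,\qquad\text{where } R\sqrt{nL}=CAnr^2 .$$
Suppose that some fit has $\|\hat\theta_I\|_*>Ar$, and choose $\theta$ on its segment with $\|\theta\|_*=Ar$. At this point $\Gamma_I\le CAnr^2$ by (D.2), while the function $\mathbb E\Gamma_I$ is at least $cA^2nr^2$ by (D.1). For large $A$ the gap is at least $cA^2nr^2/2$.

By Lemma B.1, applied for each $k$, such a gap occurs somewhere in the $\ell_1$-ball of radius $R$ with probability at most $C/A$. So with probability at least $1-C/A-o(1)$, all fits lie in
$$\Theta=\{\theta:\|\theta\|_*\le Ar,\ \|\theta\|_1\le R\}.$$
This proves the first two rates. The third follows from (D.2), since $\Gamma_I\ge\frac\alpha2\sum_{i\in I}u_{i0}^2$.

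**Step 4: counting sign changes.** For all real $e,u$,
$$\mathbf 1\{|e|\le|u|\}\le\mathbf 1\{|e|\le r\}+\min\Big\{\frac{(2|u|-|e|)_+}r,\,1\Big\}.$$
Fix $k\ge1$, put $e=e_{ik}$ and $u=u_{ik}(\theta)$ with $\theta\in\Theta$, and sum over all $i$. The first term on the right sums to $O_p(nr)$, because the density is bounded.

The second term has mean at most $\mathbb P(|e_{ik}|\le2|u_{ik}|)\le C\mathbb E|u_{ik}|\le CAr$. As a function of $u$, it vanishes at $0$ and is $(2/r)$-Lipschitz. By Lemma B.1, its centered sum is $O_p(R\sqrt{nL}/r)=O_p(nr)$ uniformly on $\Theta$. Hence $|F_I|=O_p(nr)$ uniformly. ∎

### D.3 Proof of Lemma B.3

**Step 1: discretization.** For each support of size $s_0$, take a $(1/n)$-net of its unit sphere with at most $(3n)^{s_0}$ points. Index by $j\le J$ the pairs $(v,m)$, where $v$ is a net point and $m$ is a split appearing in $S$. Then $\log J\le CD$. Define $V_i\in\mathbb R^J$ by
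$$V_{ij}=n^{-1/2}(\mathbf 1\{i\le m\}-m/n)\,v^\top X_i,\qquad\text{so that }\|V_i\|_\infty\le M\sqrt{s_0/n}.$$
The largest coordinate of $\sum_i\xi_iV_i$ differs from $S(\xi)$ by at most
$$S(\xi)/n\le M\sqrt{s_0/n}\cdot n^{-1}\sum_i|\xi_i|=o_p(D^{-1/2}).$$
It therefore also equals $W+o_p(D^{-1/2})$.

Let $N$ be centered Gaussian with covariance $\sum_i\mathbb EV_iV_i^\top$, and let $\Psi_n$ be the distribution function of $\max_jN_j$. We have $\operatorname{Var}N_j=\frac mn(1-\frac mn)\mathbb E(v^\top X)^2\ge c$. By (F4), $\Psi_n$ is $C\sqrt D$-Lipschitz.

**Step 2: smoothing.** Fix $a\in(0,1)$, and put $\eta=a/\sqrt D$ and $\nu=(\log J)/\eta$. The function $Q(x)=\nu^{-1}\log\sum_je^{\nu x_j}$ lies between $\max_jx_j$ and $\max_jx_j+\eta$. Its gradient is a probability vector $(P_j)$, and $\partial_lP_j=\nu P_j(\mathbf 1\{j=l\}-P_l)$. So the absolute values of its first, second and third partial derivatives sum to at most $1$, $2\nu$ and $6\nu^2$ respectively.

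Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Then $\phi_z(x)=\chi((Q(x)-z)/\eta)$ satisfies

$$\mathbf 1\{\max_jx_j\le z\}\le\phi_z(x)\le\mathbf 1\{\max_jx_j\le z+2\eta\}, \tag{D.3}$$

$$\sum_{j,l}|\partial_{jl}\phi_z|\le CD/\eta^2,\qquad\sum_{j,l,k}|\partial_{jlk}\phi_z|\le CD^2/\eta^3 .$$

**Step 3: replacement.** Condition on $\mathcal X$, and replace the $\xi_i$ one at a time by independent standard normals. In each Taylor expansion, the terms of order at most two have equal expectations. The total change in $\mathbb E[\phi_z(\sum_i\xi_iV_i)\mid\mathcal X]$ is therefore at most
$$Cn\,(s_0/n)^{3/2}D^2/\eta^3=Ca^{-3}(s_0^{10}L^7/n)^{1/2}\to0 .$$

The new sum is conditionally Gaussian with covariance $\sum_iV_iV_i^\top$. By Hoeffding's inequality and a union bound over $J^2$ entries, w.p.a.1 this matrix is entrywise within $Cs_0\sqrt{D/n}$ of its mean. By (F3), passing to $N$ then costs at most $Ca^{-2}s_0D^{5/2}/\sqrt n\to0$.

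Both bounds are uniform in $z$. By Step 1 and (D.3), uniformly in $z$,
$$\Psi_n(z-3\eta)-o_p(1)\le\mathbb P(W\le z\mid\mathcal X)\le\Psi_n(z+3\eta)+o_p(1).$$
The distance from $\Psi_n(z)$ is thus at most $Ca+o_p(1)$, and $a$ is arbitrary. ∎

This completes the proof of the main theorem.

## E Additional results

Both proofs below use
$$R_n=sL^{1/3}\sqrt{L/n}\to0,\qquad H_i=\mathbf 1\{|e_{ik}|\le R_n\text{ for some }k\ge1\}.$$
Whenever Lemma B.2 applies, w.p.a.1 we have $H_i=1$ on the set $F$ of every full-sample fit.

### E.1 Proof of Proposition 3.3

Only (C.2) used the symmetry of the fit. It suffices to show that $S(\hat w-\hat w')=o_p(D^{-1/2})$ for any two full-sample minimizers.

**Step 1: reduction to support sizes.** The criterion is constant on the segment joining the minimizers, so each of its convex summands is affine there. Thus $\alpha u_{i0}$ is constant, and no quantile residual strictly changes sign. This settles the case $\alpha=1$. For $\alpha<1$ we have $|\hat w_i-\hat w_i'|\le1$, and the difference vanishes unless one of the fits has a zero quantile residual at $i$.

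Given $\mathcal X$, the responses have a density. So almost surely, no fit with fewer than $m$ nonzero slopes has more than $m$ zero residuals at any one quantile level. Take $m=\lceil s^{3/2}L\rceil$. If all minimizers have fewer than $m$ nonzero slopes, then by (E.2),
$$S(\hat w-\hat w')\le Cm\sqrt{s_0/n}=o(D^{-1/2}).$$

**Step 2: the support bound.** Suppose that a minimizer has at least $m$ nonzero slopes. Averaging the optimality conditions for $m$ of them gives a vector $v$ with
$$\|v\|_1=1,\qquad\|v\|_2^2=1/m,\qquad\sum_i\tilde w_iX_i^\top v=n\lambda .$$
Here $\tilde w_i$ is $\hat w_i$ with the indicators at zero residuals replaced by numbers in $[0,1]$, so it also satisfies (B.2). Since $C_\lambda\ge C_0+1$, (B.3) gives, w.p.a.1 and for every $t>0$,
$$\sqrt{nL}\le\Big|\sum_i(X_i^\top v)(X_i^\top\hat\delta)\Big|+t|F|+\sum_iH_i(|X_i^\top v|-t)_+ .$$

Take $t=s^{-1/2}L^{-1/3}$. We bound the three terms uniformly in $v$.

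- By Hoeffding's inequality for the entries of $\sum_iX_iX_i^\top$, the first is $O_p(nr/\sqrt m+\sqrt{nL}\|\hat\delta\|_1)$.
- The second is $O_p(tnr)=O_p(\sqrt{nL}\,L^{-1/3})$.
- Since $(|x|-t)_+\le x^2/t$, the third has mean at most $CnR_n/(mt)\le C\sqrt{nL}\,L^{-1/3}$. By Lemma B.1, its fluctuation is $O_p(\sqrt{R_nnL})$.

All three are $o_p(\sqrt{nL})$, so w.p.a.1 no such minimizer exists. ∎

### E.2 Proof of Theorem 3.4

Let $I_1,I_2$ be the two segments, of sizes $n_1,n_2$. Put $a_{kj}(x)=b_k^*+x^\top(\beta^*-\beta^{(j)})$, so that $e_{ik}=\epsilon_i-a_{kj}(X_i)$ on $I_j$.

We first check that $\alpha|a_{0j}(X)|\le C$. For $\alpha=1$ this holds because $\beta^*$ is a convex combination of $\beta^{(1)}$ and $\beta^{(2)}$. For $0<\alpha<1$, Assumption D puts mass at least $c$ within a fixed distance of $a_{1j}(X)$. Chebyshev's inequality then bounds $a_{1j}(X)$, and hence $a_{0j}(X)=a_{1j}(X)-\mathbb Ea_{1j}(X)$.

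Thus $\mathbb Ew_i^4\le C$. The first-order condition for $(b^*,\beta^*)$ gives $\mathbb EG_{\{1,\dots,n\}}=0$. So Lemma B.2 applies to the full sample.

**Step 1: the population contrast.** Let $\mu=\mathbb Ew_1X_1-\mathbb Ew_nX_n$. Conditioning on $X$ gives
$$\mu=-\mathbb E[\omega(X)XX^\top\Delta],\qquad\omega(x)=\alpha+\sum_{k\ge1}\pi_k\int_0^1f(a_{k1}(x)+t\,x^\top\Delta)\,dt .$$
Since $|X^\top\Delta|\le C$, Assumption D gives $c\le\omega(X)\le C$.

Sort the coordinates by decreasing $|\Delta_j|$ and cut them into blocks of size $s_0$. The $\ell_2$-norm of each block after the first is at most $s_0^{-1/2}$ times the $\ell_1$-norm of its predecessor. Hence
$$c\|\Delta\|_2^2\le|\Delta^\top\mu|\le(\|\Delta\|_2+\|\Delta\|_1/\sqrt{s_0})\|\mu\| .$$
Using $\|\Delta\|_1\le\min(\sqrt{2s}\|\Delta\|_2,C)$, we obtain

$$\|\Delta\|_2\le C\sqrt s\|\mu\|,\qquad\min(\|\Delta\|_2,\sqrt{s_0}\|\Delta\|_2^2)\le C\|\mu\|. \tag{E.a}$$

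Next compare the pooled expected loss at $(b^*,\beta^*)$ with that at $(b^0,\beta^{(1)})$. Excess risks are nonnegative on each segment and at most quadratic in the displacement. So the excess risk of $(b^*,\beta^*)$ on $I_1$ is at most $C\|\Delta\|_2^2$. For $k\ge1$ and $u=a_{k1}(X)-b_k^0$, its $k$th component is
$$\mathbb E\int_0^u(u-t)f(b_k^0+t)\,dt\ge c\,\mathbb E\min(u^2,1),$$
because $f$ is bounded below near $b_k^0+u$. As $f$ is bounded and Lipschitz, it follows that $\mathbb E(\omega(X)-\omega_0)^2\le C\|\Delta\|_2^2$.

For an $s_0$-sparse unit vector $v$, bound either $|\omega-\omega_0|$ by $C$ or $|v^\top X|$ by $M\sqrt{s_0}$. The Cauchy–Schwarz inequality then gives
$$|v^\top(\mu+\omega_0\Sigma\Delta)|=\big|\mathbb E[(\omega(X)-\omega_0)(v^\top X)(X^\top\Delta)]\big|\le C\min(\|\Delta\|_2,\sqrt{s_0}\|\Delta\|_2^2).$$
With (E.a), this yields $\Lambda\le C\|\mu\|$.

**Step 2: the sample contrast.** Let
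$$\hat\mu=\frac1{n_1}\sum_{I_1}\hat w_iX_i-\frac1{n_2}\sum_{I_2}\hat w_iX_i,\qquad\text{so that } U_{n_1}(\hat w)=\frac{n_1n_2}n\hat\mu .$$
Write $\hat w_i=w_i+\alpha X_i^\top\hat\delta+y_i$, where $|y_i|\le H_i$ for all $i$ w.p.a.1. By (B.3), Hoeffding's inequality and $\|\hat\delta\|_1=o_p(1)$, the first two parts contribute $\mu$, up to an error of $C\sqrt{L/n}$ in each coordinate, w.p.a.1.

For the third part we use the maximal coupling construction. Put $f_j(x,y)=f(y-x^\top\beta^{(j)})$. Independently mark each observation of $I_j$ that has $H_i=1$, with probability $\min(f_1,f_2)/f_j$ evaluated at that observation. The overall marking probability $q$ and the law of a marked observation are then the same on both segments.

Given the marked indices and the unmarked observations, the marked vectors $y_iX_i$ are exchangeable. By (B.1), their sum over $I_j$ equals their number in $I_j$ times their overall average, up to $C\sqrt{nL}$ in each coordinate. That average is bounded, and the marked fraction of each segment is $q+O_p(n^{-1/2})$. So w.p.a.1 they contribute at most $C\sqrt{L/n}$ to each coordinate of $\hat\mu$.

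Since $f$ is Lipschitz, an observation is unmarked with $H_i=1$ with probability at most $CR_n\mathbb E|X^\top\Delta|$. By Markov's inequality, (E.a) and (E.2), such observations contribute a vector of norm
$$O_p(\sqrt{s_0}R_n\|\Delta\|_2)=O_p(\sqrt{s_0s}\,R_n\|\mu\|)=o_p(\|\mu\|).$$
Therefore, w.p.a.1,

$$\|\hat\mu\|\ge c\Lambda-C\sqrt{D/n}. \tag{E.b}$$

**Step 3: localization.** For $L\le m\le n_1$, direct calculation gives
$$U_{n_1-m}(\hat w)=\Big(1-\frac m{n_1}\Big)U_{n_1}(\hat w)-\tilde U_m,\qquad\tilde U_m=\sum_{n_1-m<i\le n_1}\hat w_iX_i-\frac m{n_1}\sum_{I_1}\hat w_iX_i .$$
We claim that w.p.a.1, $\|\tilde U_m\|_\infty\le C\sqrt{mL}$ for all these $m$. Split $\hat w_i=(\hat w_i+\alpha\epsilon_i)-\alpha\epsilon_i$. The vectors $(\hat w_i+\alpha\epsilon_i)X_i$ are exchangeable within $I_1$ and w.p.a.1 uniformly bounded, so (B.1) handles the first part.

For the second part, apply Hoeffding's inequality given the errors. It bounds $\|\sum\epsilon_iX_i\|_\infty$ by $C(L\sum\epsilon_i^2)^{1/2}$ on every window $(n_1-m,n_1]$. The window averages of $\epsilon_i^2$ form a reversed martingale. By Doob's inequality they are at most $C$ for all $m\ge L$, except with probability $C/L$. This proves the claim.

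If $\lfloor n\hat t\rfloor=n_1-m$ with $m\ge L$, maximality and the triangle inequality give
$$\frac{mn_2}n\|\hat\mu\|\le\|\tilde U_m\|\le C\sqrt{mD}.$$
The other side of $n_1$ is symmetric. Hence $n|\hat t-t_1|\le L+1+CD/\|\hat\mu\|^2$. When $n\Lambda^2/D$ exceeds a large constant, the localization bound follows from (E.b) and $\Lambda\le C$. Otherwise it is trivial for large $C'$.

**Step 4: power.** We have $\hat\sigma\le C$ w.p.a.1. For $\alpha=0$ the scores are bounded. For $\alpha>0$, compare the minimum of (2.1) on $I_\pm$ with its value at $(0,\beta^{(1)})$. That value is at most $C(1+n^{-1}\sum_i\epsilon_i^2+\lambda s)$, which bounds the mean squared fitted residual.

So (E.b) gives $T_\alpha\ge c\sqrt n\Lambda-C\sqrt D$ w.p.a.1. The proof of (B.3), with $\xi_i$ in place of $w_i$, gives $T_\alpha^b\le C\sqrt D$ w.p.a.1. If $n\Lambda^2\ge C'D$ with $C'$ large, then $\mathbb E\hat P_\alpha\le\mathbb P(T_\alpha^b>T_\alpha)\to0$, and Markov's inequality finishes the proof. ∎
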